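# Oscillation and Convergence under Dynamic Matching Radii in On-demand Ride-hailing Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ride-hailing platforms limit pick-up distances with a matching radius. Li, Dimakis and Courcoubetis proposed adjusting this radius to the driver supply rate, and showed that doing so eliminates multiple stationary equilibria. We ask whether the market converges to the equilibrium that remains. We use a time-dependent fluid version of their single-region model, with any trip-time density of bounded variation and finite variance.

For every such density and every fixed way of averaging the supply rate, the equilibrium is linearly unstable when the fleet is just below the size that serves all demand. It is also linearly unstable at every fleet size between the offered load and that size, once customers are patient enough. In the dense-market limit, we find the exact moving-average window needed for linear stability under all trip-time densities. For every shorter window, we construct trip-time densities that admit periodic solutions.

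We then evaluate the same optimality condition at the current density of idle drivers, and cap the radius above its equilibrium value. This rule has the same equilibrium, and in sufficiently dense markets every solution converges to it. Convergence extends to fully connected networks with fixed repositioning strategies.

## 1 Introduction

Ride-hailing platforms face a trade-off between the time drivers spend waiting and the time they spend driving to customers. When distant matches are allowed, long pick-ups remove drivers from service, which lengthens pick-ups further. The result is the Wild Goose Chase [Castillo et al. 2025], an inefficient equilibrium that can coexist with an efficient one.

Li et al. [2025] remove this multiplicity in a mean field model with customer abandonment. For each driver supply rate $x$, they find the radius $R^*(x)$ that minimizes a driver's waiting time plus pick-up time. The minimized time increases with $x$, which rules out multiple stationary equilibria. Their simulation applies $R^*$ to the average supply rate over the preceding hour. We call this the *supply-rate rule*.

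The supply-rate rule is a feedback loop. The radius determines the matches, the matches determine when drivers become available again, and those drivers determine the later radius. A stationary analysis cannot tell whether this loop settles. We therefore write the model in time and ask whether the market reaches its unique equilibrium.

Our main contributions are as follows. Throughout, trip times have a density of bounded variation and finite variance.

- **No fixed averaging scheme makes the rule always stable.** For any scheme and any trip-time density, growing oscillatory modes appear when the fleet is close enough to the size that serves all demand. They also appear at any fleet size between the offered load and that size when customers are patient enough (Theorem 3.2).
- **Dense markets have a sharp window threshold.** Fix the probability $p$ that a customer has to wait, and let demand density grow. A moving average gives linear stability for every trip-time density if and only if its window is at least $w^*(p)$ times the mean patience, for an explicit function $w^*$. Below this threshold, the nonlinear model has periodic solutions for suitable trip-time densities (Theorem 3.3).
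- **Counting idle drivers restores convergence.** We give a rule with the same optimal equilibrium that needs no window and no estimate of patience. With any cap above the equilibrium radius, it converges from every initial condition in sufficiently dense markets (Theorem 4.2). This extends to fully connected networks with fixed repositioning strategies (Theorem 4.3).

### 1.1 Literature Review

**Matching Radius.** The closest work is Li et al. [2025], from which we take the stationary model and the optimality condition for the radius. Castillo et al. [2025] discuss a maximum radius as a remedy for the Wild Goose Chase. Xu et al. [2020] earlier proposed adapting the radius to market conditions to avoid a backward-bending stationary supply curve. Our dense-market limit is the regime of Besbes et al. [2022], in which the fleet differs from the offered load by the two-thirds power of demand. To our knowledge, the dynamic stability of the optimized radius has not been studied.

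**Dynamics of Matching Markets.** Xu et al. [2021] and Wang et al. [2024] develop time-dependent fluid models of ride-hailing, the latter with abandonment and a threshold on pick-up times. Aveklouris et al. [2021] prove convergence of a fluid matching model with exogenous supply. In our model, supply is the delayed output of earlier matches. A recent preprint [arXiv:2612.10945] studies the dynamics of drivers' best responses, whereas our instability needs no strategic behavior. Fielbaum et al. [2026] show that matching can make idle drivers unevenly distributed. We leave that effect aside and keep the spatial Poisson approximation of Li et al.

**Amplification of Flows.** Our instability resembles the bullwhip effect caused by moving-average forecasts in supply chains [Chen et al. 2000], which Dejonckheere et al. [2003] analyze in the frequency domain. Our convergence proof uses the standard ideas of passivity, small gain and time-scale separation [Khalil 2002]. The ingredient specific to ride-hailing is the slope bound in Lemma 4.1.

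### 1.2 Paper Organization

Section 2 presents the model and its equilibria. Section 3 analyzes the supply-rate rule, and Section 4 gives the convergent rule. Section 5 concludes. The longer proofs are in the appendices.

## 2 Dynamic Mean Field Model

### 2.1 Matching, Pick-ups and Trips

We consider one region and measure all quantities per unit area. Customers arrive at rate $b$, and each waiting customer abandons at rate $\theta>0$. Drivers become available at rate $x(t)$ and travel at speed $v$. The densities of idle drivers and waiting customers are $\mu^d(t)$ and $\mu^c(t)$.

Each arrival is matched to the nearest waiting counterpart within distance $R(t)$, and waits if there is none. One radius suffices, because the two optimal radii of Li et al. coincide.

**Units.** Put
$$\varepsilon=(\pi v^2b)^{-1/3},\qquad R=v\varepsilon\rho,\qquad \mu^d=b\varepsilon u,\qquad \mu^c=b\varepsilon c,\qquad x=bX .$$
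The time $\varepsilon$ is the scale of a pick-up. A market is *dense* when $\varepsilon$ is small.

**Matching.** We treat both waiting populations as spatial Poisson processes at each instant. Matches with pick-up time at most $\varepsilon r$ then occur at rate $bY_t(r)$, where
$$Y_t(r)=1-e^{-u\min(r,\rho)^2}+X\big(1-e^{-c\min(r,\rho)^2}\big).$$
Writing $Y=Y_t(\infty)$, we have
$$\varepsilon\dot u=X-Y,\qquad \varepsilon\dot c=1-Y-\varepsilon\theta c. \tag{1}$$

**Trips.** Each pick-up is followed by a trip of independent duration.

**Assumption 1.** The trip time has a density $k$ of bounded variation and a finite second moment.

Let $\bar t$ be its mean and $\bar F$ its tail function. The offered load is $b\bar t$. If pick-ups finish at rate $bZ(t)$, then
$$Z(t)=\int_0^\infty Y'_{t-\varepsilon r}(r)\,dr,\qquad X=k*Z, \tag{2}$$
where $Y_t'$ is the derivative of $r\mapsto Y_t(r)$ and $*$ is convolution in time.

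A *solution* consists of nonnegative functions $u,c,X,\rho$, bounded on each $(-\infty,T]$, that satisfy (1), (2) and the platform's radius rule for $t\ge0$. Their values for $t<0$ are arbitrary and specify the rides already under way.

**Conservation of Mass.** The density of drivers who are idle or on a pick-up is $b\varepsilon N$, where
$$N(t)=u(t)+\int_0^\infty\big[Y_{t-\varepsilon r}(\infty)-Y_{t-\varepsilon r}(r)\big]dr. \tag{3}$$
Write $X=1+\varepsilon\xi$ and $Z=1+\varepsilon z$, and let $m$ be the fleet density. Then
$$z=\xi-\dot N,\qquad \xi=k*z,\qquad m=b\bar t+b\varepsilon\,(N+\bar F*z). \tag{4}$$
The first two identities show that $m$ is constant in time.

### 2.2 Stationary Equilibrium

A constant solution satisfies
$$X=1-\varepsilon\theta c,\qquad e^{-u\rho^2}+Xe^{-c\rho^2}=1 . \tag{5}$$
These are the stationary equations of Li et al. [2025, Section 3.3], in the exponential form they use to design the radius. Their Proposition 4.1 states that, for a given supply rate, the optimal radius is the one satisfying
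$$h(u,\rho)=1,\qquad\text{where } h(u,\rho)=\int_0^\rho r^2e^{-ur^2}dr . \tag{6}$$
They write this integral using the error function.

An *equilibrium* is a solution of (5) and (6). We index equilibria by $p=e^{-u\rho^2}$, the probability that a customer has to wait. We also write $p_d=e^{-c\rho^2}$ and $\kappa=\varepsilon/\rho^2$.

**Proposition 2.1.** *For each $p\in(0,1)$ there is exactly one equilibrium. It is smooth in $p$ and in $\varepsilon\theta\ge0$, and $u,\rho$ depend on $p$ alone.*

1. *Let $\varepsilon\theta>0$. As $p$ decreases from 1 to 0, $X$ increases from 0 to 1 and $m$ increases from 0 to $m_\infty=b\bar t+3(b/4v)^{2/3}$.*
2. *Along the equilibria, put $\lambda=-du/dc$ and $\gamma=1-p+\kappa\theta p_d-p\lambda$. Then $0<\lambda\le\rho(\rho^2+\varepsilon\theta)/3$ and $\gamma>0$.*
3. *At $\varepsilon\theta=0$, the number $H=h(c,\rho)$ satisfies $Hp<1$ and $H\le\frac53(1+\lambda)$.*

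*Proof.* Put $L=-\log p$, $I(L)=\int_0^1r^2e^{-Lr^2}dr$ and $J=-I'/I\in(0,1)$. Equation (6) gives $\rho=I^{-1/3}$ and $u=LI^{2/3}$, and then (5) determines $c$. Integration by parts gives $3I+2LI'=p$. Hence
$$\frac{p\rho^3}{3}<1,\qquad \frac{d\rho}{dL}=\frac{\rho J}{3},\qquad \frac{du}{dL}=\frac{p\rho}{3}.$$
Differentiating $(1-\varepsilon\theta c)e^{-c\rho^2}=1-p$ now yields $dc/dL<0$ and
$$\lambda=\frac{p\rho^3}{3}\cdot\frac{1-p+\kappa\theta p_d}{p+\frac23c\rho^2(1-p)J}.$$
This proves part 2.

At $\varepsilon\theta=0$ we have $c\rho^2(1-p)=-(1-p)\log(1-p)\le p$. Thus $\lambda\ge\frac35(1-p)\rho^3/3$. Together with $1>p\rho^3/3$ and $H\le\rho^3/3$, this proves part 3.

At an equilibrium, $N=u+\int_0^\rho(e^{-ur^2}+Xe^{-cr^2}-1)\,dr$. Its partial derivatives in $\rho$ and $u$ vanish by (5) and (6). So $N$, and with it $m=b(X\bar t+\varepsilon N)$, strictly increases with $L$. As $L\to0$, both $X$ and $N$ tend to 0. As $L\to\infty$, we have $I\sim\sqrt\pi/(4L^{3/2})$. Therefore $u\to u_\infty=(\sqrt\pi/4)^{2/3}$, $X\to1$ and $N\to3u_\infty$, which gives $m_\infty$. ∎

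Part 1 makes the equilibrium radius a function $\rho^*(X)$.

**Definition 2.2.** Let $A$ be a probability measure on $[0,\infty)$. The *supply-rate rule* sets $\rho(t)=\rho^*\big((A*X)(t)\big)$. For a *window of length $W$*, $A$ is uniform on $[0,W]$, and $W=0$ means the current supply rate.

Our results on this rule are local, so its definition for $A*X\ge1$ does not matter.

## 3 Analysis of the Supply-Rate Rule

By (1), the net stock of drivers $q=u-c$ obeys
$$\dot q=\xi+\theta c. \tag{7}$$
In equilibrium, the supply rate reveals the customer queue through $c=-\xi/\theta$. Out of equilibrium, $-\xi/\theta$ equals $c-\dot q/\theta$. The rule therefore reacts to changes in the stock, with a gain proportional to the customers' mean patience. This is the source of the instability.

### 3.1 The Characteristic Equation

Hats denote Laplace transforms. For $\operatorname{Re}s\ge0$, put $\sigma=\varepsilon s$ and define
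$$B=\frac{\gamma\hat A(s)}\theta-\kappa p_d,\qquad d=\kappa s^2+(1+\kappa\theta)s+p\theta,$$
$$G_u=\frac{1-p-(s+\theta)B}{d},\qquad G_c=-\frac{\kappa s+p+sB}{d},$$
$$H_u=\int_0^\rho r^2e^{-ur^2-\sigma r}dr,\quad H_c=X\!\int_0^\rho r^2e^{-cr^2-\sigma r}dr,\quad H_0=\int_0^\rho e^{-cr^2-\sigma r}dr .$$
Both roots of $d$ are real and negative. Finally, let
$$G=(e^{-\sigma\rho}-H_u)G_u-H_cG_c+\varepsilon H_0,\qquad \Lambda=1-sG. \tag{8}$$
We write $\delta$ for a deviation from equilibrium.

**Proposition 3.1.** *Linearize the model at an equilibrium, with $m$ fixed. A supply perturbation $\delta\xi\propto e^{st}$ with $\operatorname{Re}s\ge0$ produces $\delta z=\Lambda(s)\,\delta\xi$. A nonzero mode proportional to $e^{st}$ exists if and only if $s$ is a zero of*
$$\chi(s)=\frac{1-\hat k(s)}{s}+\hat k(s)G(s)=\frac{1-\hat k(s)\Lambda(s)}{s}. \tag{9}$$

*Proof.* For a constant $\Gamma$ describing the response of the radius,
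$$\delta Y=\rho^2\big(p\,\delta u+(1-p)\,\delta c\big)+\varepsilon(1-p_d)\,\delta\xi+\Gamma\hat A\,\delta\xi .$$
A displacement along the equilibria has $\hat A=1$, $\delta Y=\varepsilon\,\delta\xi$, $\delta\xi=-\theta\,\delta c$ and $\delta u=-\lambda\,\delta c$. Hence $\Gamma=\rho^2\gamma/\theta$. Equations (1) and (7) become
$$(\kappa s+p)\,\delta u+(1-p)\,\delta c=-B\,\delta\xi,\qquad s\,\delta u-(s+\theta)\,\delta c=\delta\xi .$$
Their solution is $\delta u=G_u\,\delta\xi$ and $\delta c=G_c\,\delta\xi$.

Since $\delta Y=\varepsilon\,\delta\xi-\sigma\,\delta u$, the variation of $Y_t(\infty)-Y_t(r)$ for $r<\rho$ is
$$-(\sigma+r^2e^{-ur^2})\,\delta u-Xr^2e^{-cr^2}\delta c+\varepsilon e^{-cr^2}\delta\xi .$$
The integrand of (3) vanishes at $r=\rho$, so there is no boundary term. Thus $\delta N=G\,\delta\xi$, and (4) gives both claims. ∎

We call the equilibrium *linearly stable* if $\chi$ has no zero with $\operatorname{Re}s\ge0$, and *linearly unstable* if it has one with $\operatorname{Re}s>0$.

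Since $H_u(0)=1$, we always have $\chi(0)=\bar t+H_c(0)/\theta+\varepsilon H_0(0)>0$. This is the monotonicity that makes the equilibrium unique. It says nothing about nonzero frequencies.

### 3.2 Instability under Every Averaging Scheme

**Theorem 3.2 (Instability).** *Fix $b$, $v$, a density $k$ satisfying Assumption 1, and any averaging measure $A$. Under the supply-rate rule, $\chi$ has a nonreal zero with positive real part in each of the following cases:*

1. *$\theta>0$ is fixed and $m<m_\infty$ is sufficiently close to $m_\infty$.*
2. *Either $m\in(b\bar t,m_\infty)$ or $p\in(0,1)$ is fixed, and $\theta>0$ is sufficiently small.*

The proof is in Appendix A. Both parts are asymptotic, and with a long window they may require extreme parameters. We next quantify the window that is needed.

### 3.3 The Window Needed in a Dense Market

Fix $p$, and evaluate $H$, $\lambda$ and $\gamma$ at $\varepsilon\theta=0$. Define
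$$\ell=\min_{0<\phi\le\pi}\frac{1-Hp/2-\gamma\sin\phi/\phi}{1-\cos\phi},\qquad w^*(p)=\frac{2H\gamma}{1-Hp+\sqrt{(1-Hp)^2+4Hp\,\ell}} . \tag{10}$$
Here $\ell>0$, because $1-\gamma=p(1+\lambda)\ge\frac35Hp$ by Proposition 2.1.

**Theorem 3.3 (Sharp Window Threshold).** *Fix $p\in(0,1)$, $\theta>0$ and a window $W\ge0$. All densities below satisfy Assumption 1.*

1. *If $\theta W\ge w^*(p)$, then for each $k$ the equilibrium is linearly stable for all sufficiently small $\varepsilon$.*
2. *If $\theta W<w^*(p)$, there is $\eta>0$ such that the following hold for all $\varepsilon<\eta$.*
   - *(a) The equilibrium is linearly unstable whenever $k$ is supported in an interval $[t_0,t_0+\eta]$ with $t_0>1/\eta$.*
   - *(b) For suitable densities $k$ and fleet sizes, the nonlinear model has nonconstant periodic solutions arbitrarily close to this equilibrium.*
3. *If trip times are exponential and $W>0$, the equilibrium is linearly stable for all sufficiently small $\varepsilon$.*

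The proof is in Appendix B. Evaluating (10) gives the following approximate values.

| Waiting probability $p$ | 0.5 | 0.1 | 0.01 |
|---|---|---|---|
| Required window divided by mean patience | 0.27 | 2.5 | 7.4 |

As $p\to0$, we have $\gamma\to1$ and $Hp\to0$, so
$$w^*(p)\sim H\sim\frac{4}{3\sqrt\pi}\log^{3/2}(1/p).$$
Better service therefore requires slower adjustment. The instantaneous rule $W=0$ is below the threshold at every $p$.

The simulation of Li et al. has $\theta W=6$ and exponential trip times. Its good performance is consistent with part 3. That part also shows that, in dense markets, exponential trip times hide the instability.

## 4 Adjusting the Radius to Idle Drivers

### 4.1 The Idle-Stock Rule

Condition (6) involves only the radius and the density of idle drivers. The platform can therefore enforce it at every instant.

Fix a cap $\bar\rho>3^{1/3}$. The *idle-stock rule* sets $\rho=\varrho(u)$, the largest $\rho\le\bar\rho$ with $h(u,\rho)\le1$. In physical units, and below the cap, it chooses $R$ so that
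$$\frac bv\int_0^R\pi r^2e^{-\pi\mu^dr^2}dr=1 .$$
Every equilibrium with radius below the cap is also stationary under this rule.

The function $\varrho$ is nondecreasing, Lipschitz and at least $3^{1/3}$. It is smooth except where it meets the cap. Since $k$ is bounded and $Y\le1+X$, Picard iteration and Gronwall's inequality give a unique solution for each history and initial $u,c$.

### 4.2 Global Convergence

In a dense market, matching quickly brings $(u,c)$ near the curve $\Phi=0$, where
$$\Phi(u,c)=e^{-u\varrho(u)^2}+e^{-c\varrho(u)^2}-1 .$$
For a frozen state with $X=1$, the value of (3) is
$$M(u,c)=u+\int_0^{\varrho(u)}\big(e^{-ur^2}+e^{-cr^2}-1-\Phi\big)\,dr .$$
On the curve, $c$ decreases from $\infty$ to 0 as $u$ increases from 0 to $\infty$. So $q=u-c\in\mathbb R$ parametrizes the curve. Let $c_\circ(q)$ and $N_\circ(q)$ be the values of $c$ and $M$ on it.

**Lemma 4.1.** *We have $-1<c_\circ'<0$ and $0<N_\circ'\le\frac53$, with one-sided derivatives where the cap is reached.*

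*Proof.* On the curve, $dN_\circ=(1-h(u,\varrho))\,du-h(c,\varrho)\,dc$.

Below the cap, the curve consists of the equilibria with $\varepsilon\theta=0$. There $c_\circ'=-1/(1+\lambda)$ and $N_\circ'=H/(1+\lambda)$, so Proposition 2.1 applies.

On the capped part, put $y=e^{-u\bar\rho^2}$. Then $c_\circ'=-y$ and
$$N_\circ'=(1-y)\big(1-h(u,\bar\rho)\big)+y\,h(c,\bar\rho).$$
This lies in $(0,1]$, because $y\,h(c,\bar\rho)\le y\bar\rho^3/3\le h(u,\bar\rho)\le1$. ∎

The point is that this slope lies strictly between 0 and 2. As the proof below shows, matching then damps fluctuations in the driver flow, in mean square and up to small errors. Random trip times damp them further.

**Theorem 4.2 (Global Convergence).** *Fix $p\in(0,1)$, a cap $\bar\rho$ above the corresponding equilibrium radius, $\theta_0>0$, and a density $k$ satisfying Assumption 1. There is $\varepsilon_0>0$ such that the following holds for all $\varepsilon<\varepsilon_0$ and $\theta\in(0,\theta_0]$. Under the idle-stock rule, every solution with the fleet size of this equilibrium converges to it in $(u,c,X,\rho)$.*

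The proof is in Appendix C. Since $\varepsilon_0$ is uniform as $\theta\to0$, the theorem overlaps with part 2 of Theorem 3.2. For every trip-time density and averaging scheme, there are thus markets in which the same equilibrium is linearly unstable under the supply-rate rule and globally attracting under the idle-stock rule.

### 4.3 Extension to Multiple Regions

Consider finitely many regions, each following (1) with its own parameters and its own idle-stock rule. Region $i$ has total request rate $\beta_i$.

Drivers follow fixed stationary repositioning strategies. A driver who picks up in region $i$ next offers service in region $j$ with probability $Q_{ij}$. The intervening time, including repositioning, has density $k_{ij}$. The last equation of (2) becomes
$$\beta_jX_j=\sum_i\beta_iQ_{ij}\,k_{ij}*Z_i .$$

**Theorem 4.3.** *Fix $p_i\in(0,1)$, $\theta_i>0$, caps above the equilibrium radii, the ratios $\varepsilon_i/\varepsilon$, densities $k_{ij}$ satisfying Assumption 1, and $Q_{\min}>0$. The following holds for all sufficiently small $\varepsilon$. Suppose that all $Q_{ij}\ge Q_{\min}$ and that the regional equilibria are in flow balance, so that $\beta_jX_j^*=\sum_i\beta_iX_i^*Q_{ij}$. Then every solution with the same total fleet converges to these equilibria.*

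The proof is in Appendix D.

## 5 Conclusion

The optimal matching radius can be written as a function of the supply rate or as a function of the density of idle drivers. The two descriptions agree in equilibrium but give different dynamics. The first can amplify fluctuations in the flow of drivers, and no fixed averaging scheme prevents this in all markets. The second converges from every initial condition when the market is dense enough.

Our results concern the fluid model, and several questions remain. We have not determined whether the periodic solutions attract nearby solutions. The density required for global convergence is not explicit. It also remains open whether convergence survives when drivers revise their repositioning strategies during the transient.

## A Proof of Theorem 3.2

We use Hurwitz's theorem: if analytic functions converge locally uniformly to a function that is not identically zero, then each zero of the limit is a limit of their zeros.

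**Part 1.** As $m\uparrow m_\infty$, we have $\rho\to\infty$ and $u\to u_\infty$. Thus $p=e^{-u\rho^2}$ decays faster than any power of $\rho$, and (5) gives $c=O(p)$. Also $\kappa\to0$, and $\gamma\to1$ by Proposition 2.1.

Fix $s_0=i\omega$ with $\omega>0$, and put $\sigma_0=\varepsilon s_0$. Let $j$ be the integer nearest to $\varepsilon\rho\omega/2\pi$, and substitute
$$s=\frac{2\log\rho+2\pi ij+\zeta}{\varepsilon\rho}.$$
For $\zeta$ in a compact set, $s\to s_0$ and eventually $\operatorname{Re}s>0$. Moreover $e^{-\sigma\rho}=\rho^{-2}e^{-\zeta}$.

Replacing $c$ by 0 and $X$ by 1 changes $H_c$ and $H_0$ by $o(1)$. Direct integration then gives, locally uniformly in $\zeta$,
$$H_c\to\frac2{\sigma_0^3}-\frac{e^{-\zeta}}{\sigma_0},\qquad H_0\to\frac1{\sigma_0}.$$
Furthermore, $G_c\to-\hat A(s_0)/\theta$ and $G_u\to\big(1-(s_0+\theta)\hat A(s_0)/\theta\big)/s_0$. The function $H_u$ tends to a constant of modulus at most 1.

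Therefore $\chi(s)\to a_1-a_2e^{-\zeta}$, where $a_1$ and $a_2$ do not depend on $\zeta$. As $\omega\to0$,
$$a_1\sim\frac{2}{\theta\sigma_0^3},\qquad a_2=\frac{\hat k(s_0)\hat A(s_0)}{\theta\sigma_0}\sim\frac1{\theta\sigma_0}.$$
Choose $\omega$ small enough that both are nonzero. The limit then has a zero. Hurwitz's theorem gives a zero of $\chi$ near $i\omega$ with positive real part.

**Part 2.** At $\varepsilon\theta=0$, the equilibrium value of $N$ increases from 0 to $3u_\infty$ as $p$ decreases. So for fixed $m\in(b\bar t,m_\infty)$, monotonicity and continuity show that $p$ has a limit in $(0,1)$ as $\theta\to0$. In either case of part 2, the quantities $u,c,\rho,\gamma$ have positive limits, which we denote by the same letters.

On $\operatorname{Re}s>0$, both $\theta G_u$ and $\theta G_c$ tend to $-\gamma\hat A/(1+\kappa s)$. Hence, locally uniformly,
$$\theta\chi(s)\to\frac{\gamma\,\hat k(s)\hat A(s)}{1+\kappa s}\,E(\varepsilon s),\qquad E(\sigma)=\int_0^\rho r^2\big(e^{-ur^2}+e^{-cr^2}\big)e^{-\sigma r}dr-e^{-\sigma\rho}.$$
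It suffices to find a nonreal zero of $E$ with positive real part.

Four integrations by parts give, for $\operatorname{Re}\sigma\ge0$ and $|\sigma|\to\infty$,
$$E(\sigma)=4\sigma^{-3}+O(|\sigma|^{-4})-e^{-\sigma\rho}\big(1+O(|\sigma|^{-1})\big).$$
Put $\sigma=(3\log j+2\pi ij+\zeta)/\rho$ and let the integer $j$ grow. Then $j^3E\to4(\rho/2\pi i)^3-e^{-\zeta}$ locally uniformly. The limit has a zero, so Hurwitz's theorem supplies the required zero of $E$. A second application supplies one of $\chi$. ∎

## B Proof of Theorem 3.3

As $\varepsilon\to0$, we have $e^{-\sigma\rho}-H_u\to0$ by (6). Uniformly on compact subsets of $\operatorname{Re}s\ge0$,
$$G\to G_0=H\,\frac{p+\gamma s\hat A(s)/\theta}{s+p\theta}.$$
Define $\Lambda_0$ and $\chi_0$ from $G_0$ as in (8) and (9).

**The Threshold.** Let $W>0$, $a=\gamma/(\theta W)$ and $\phi=\omega W>0$. Then
$$1-\Lambda_0(i\omega)=H\,\frac{p+a(1-e^{-i\phi})}{1-ip\theta/\omega}.$$
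Expanding, $|\Lambda_0(i\omega)|\le1$ is equivalent to
$$a(Ha+Hp-1)(1-\cos\phi)\le p\Big(1-\frac{Hp}2-\gamma\frac{\sin\phi}{\phi}\Big).$$
The right side is positive. Among angles with a given cosine, it is smallest for the one in $[0,\pi]$. So the inequality holds for all $\phi$ exactly when $Ha^2-(1-Hp)a\le p\ell$. Solving for $a$ gives
$$\sup_\omega|\Lambda_0(i\omega)|\le1\iff\theta W\ge w^*(p). \tag{11}$$
This also holds for $W=0$, where $\Lambda_0$ is unbounded.

**Parts 1 and 3.** Here $W>0$, so $|s\hat A|\le2/W$. Factor $d=(\kappa s+d_1)(s+d_2)$, where $d_1\to1$ and $d_2\to p\theta$. The numerators of $G_u$ and $G_c$ are $O(1+\kappa|s|)$. Thus $sG_u$ and $sG_c$ are bounded on $\operatorname{Re}s\ge0$, uniformly for small $\varepsilon$. Integration by parts gives $|\sigma H_0|\le2$. Hence $\Lambda$ is uniformly bounded.

Since $\hat k(s)\to0$ as $|s|\to\infty$, all zeros of $\chi$ in the closed right half-plane lie in a fixed compact set. It is therefore enough to show that $\chi_0$ has none there.

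In part 1, (11) and the maximum principle for bounded analytic functions give $|\Lambda_0|\le1$ on the half-plane. For $s\ne0$ we have $|\hat k(s)|<1$, so $\chi_0(s)\neq0$. Also $\chi_0(0)=\bar t+H/\theta>0$.

In part 3, $\hat k=1/(1+s\bar t)$, and
$$(1+s\bar t)(s+p\theta)\chi_0=\bar t(s+p\theta)+Hp+Ha(1-e^{-sW}).$$
The right side has positive real part.

**Part 2(a).** By (11), choose $\omega>0$ and $\zeta_0$ with $\Lambda_0(i\omega)=e^{\zeta_0}$ and $\operatorname{Re}\zeta_0>0$. Put $s=(2\pi ij+\zeta)/t_0$, where $j$ is the integer nearest to $\omega t_0/2\pi$. As $\eta\to0$,
$$1-\hat k(s)\Lambda(s)\to1-e^{\zeta_0-\zeta}.$$
The convergence is locally uniform on $\operatorname{Re}\zeta>0$, and uniform over the permitted $\varepsilon$, $t_0$ and $k$. Hurwitz's theorem applies.

**Part 2(b).** Fix $\varepsilon$ small enough that $|\Lambda(i\omega)|>1$. Drive (1) and the radius rule with the real input
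$$\xi(t)=\xi^*+\sum_{1\le|j|\le n}\xi_je^{ij\omega t},$$
where $\xi^*$ is the equilibrium value. The eigenvalues of the linearization of (1) are the negative roots of $d$. So for small coefficients, (1) has a unique nearby periodic solution, which depends smoothly on them.

Let $z_j$ be the Fourier coefficients of the resulting $z$. By (2), the $j$th coefficient of $Z$ is the time average of $e^{-ij\omega t}\int_0^{\rho(t)}e^{-ij\omega\varepsilon r}Y_t'(r)\,dr$. Hence $z_j$ is smooth in the input. We have $z_0=\xi^*$ by (4), and the linear part of $z_j$ is $\Lambda(ij\omega)\xi_j$ for $j\ne0$.

Choose a density $k$ on $[0,2\pi/\omega]$ that is a strictly positive trigonometric polynomial, of some degree $n$, with $\hat k(i\omega)=1/\Lambda(i\omega)$. A mixture of the uniform density and a shifted Fejér kernel achieves any first coefficient of modulus below 1. Perturb the higher coefficients, if necessary, so that $\hat k(ij\omega)\Lambda(ij\omega)\ne1$ for $2\le j\le n$.

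For small $\xi_1>0$, the implicit function theorem solves $\xi_j=\hat k(ij\omega)z_j$ for $2\le j\le n$, with $\xi_j=O(\xi_1^2)$. Then $\xi_1/z_1\to1/\Lambda(i\omega)$ as $\xi_1\to0$. Reset the first coefficient of $k$ to $\xi_1/z_1$, and its conjugate accordingly. The density stays positive, and now $\xi=k*z$ exactly. This is a nonconstant periodic solution. ∎

## C Proof of Theorem 4.2

Stars denote equilibrium values. Put
$$D=|\delta\xi|+\theta|\delta c|+\min(1,|\delta u|+|\delta c|),$$
and let $\|\cdot\|$ be the norm of $L^2[0,T]$. We take $\varepsilon$ small. Constants $C$, and those in $O(\cdot)$, depend only on $p,\bar\rho,\theta_0,k$. Constants $C_*$ may also depend on $\varepsilon$, $\theta$ and the solution, but not on $T$.

Call a function *negligible* if its norm is at most $C\varepsilon\|D\|+C_*$. For any bounded Lipschitz function $\psi(u,c)$, both $\delta\psi$ and $\delta(\xi\psi)$ are $O(D)$.

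**Step 1: The two pools are not both large.** Let $V=e^{-u}+e^{-c}$. Since $\varrho\ge1$, equation (1) gives
$$\varepsilon\dot V\ge(e^{-u}+Xe^{-c})(1-V).$$
Also $u\le m/(b\varepsilon)$. So $V\ge\frac12$ from some time on, and the state stays in
$$\mathcal A=\{(u,c):\min(u,c)\le\log4\}.$$
Move the time origin far enough forward that this holds from time $-\varepsilon\bar\rho$ on, and that all pick-ups from the initial history are complete.

The set $\mathcal A$ contains the curve $\Phi=0$. On $\mathcal A$, the gradient of $\Phi$ is bounded and
$$\Phi_u+\Phi_c\le-a_0,\qquad a_0=4^{-\bar\rho^2}. \tag{12}$$

**Step 2: The state stays near the curve.** By (1), $\varepsilon\dot u=\Phi+\varepsilon\xi e^{-c\varrho^2}$. In particular $\Phi^*=O(\varepsilon)$. Using (7),
$$\dot u=\delta\Phi/\varepsilon+O(D),\qquad \dot c=\delta\Phi/\varepsilon+O(D). \tag{13}$$
So $\frac{d}{dt}\delta\Phi=-a(t)\,\delta\Phi/\varepsilon+O(D)$ almost everywhere, with $a(t)\ge a_0$. Variation of constants and Young's inequality show that $\delta\Phi$ is negligible.

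Let $\Psi_1=c-c_\circ(q)$ and $\Psi_2=M-N_\circ(q)$. Both are Lipschitz and vanish on the curve. The segment from a point of $\mathcal A$ to the curve, at constant $q$, lies in $\mathcal A$. By (12), we can therefore write $\Psi_i=\psi_i\Phi$ with $\psi_i$ bounded on $\mathcal A$.

In a fixed neighborhood of the equilibrium the cap is inactive, all these functions are smooth, and $\nabla\Phi\neq0$. So $\psi_i$ can be taken smooth there. It follows that $\delta\psi_i=O(D)$ throughout $\mathcal A$. Hence
$$\delta\Psi_i=\psi_i\,\delta\Phi+\Phi^*\,\delta\psi_i$$
is negligible, and is also $O(D)$.

**Step 3: Pick-up delays are negligible.** The quantity $Y_t(\infty)-Y_t(r)$ has the form $\varphi_0+\varepsilon\xi\varphi_1$. Here $\varphi_0$ and $\varphi_1$ are bounded and Lipschitz in $(u,c)$, uniformly in $r$, and vanish for $r>\bar\rho$. By (3),
$$|\delta N-\delta M|(t)\le C\int_{t-\varepsilon\bar\rho}^t\big(|\dot u|+|\dot c|+D\big).$$
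This is negligible by (13) and Step 2. Define, for $t\ge0$,
$$n=N_\circ(q)-N_\circ(q^*),\qquad g=\theta\big(c_\circ(q^*)-c_\circ(q)\big),\qquad f=\dot q+g,\qquad \tilde f=f-\dot n .$$
Then $e=\delta N-n$ and $f-\delta\xi=\theta\,\delta\Psi_1$ are negligible, and $f=O(D)$. Moreover,
$$\delta z=\tilde f-\theta\,\delta\Psi_1-\dot e .$$

Insert this in $\delta\xi=k*\delta z$ and $\delta N+\bar F*\delta z=0$. Negative times contribute at most $C_*\bar F(t)$ and $C_*\int_t^\infty\bar F$, which are square integrable by Assumption 1. From here on, convolutions are over $[0,t]$. Integration by parts gives
$$k*\dot e=e*dk-e(0)k,\qquad \bar F*\dot e=e-k*e-e(0)\bar F,$$
where $dk$ is a finite measure that includes the jump at 0. Both expressions are negligible. Thus
$$f-k*\tilde f\quad\text{and}\quad n+\bar F*\tilde f\quad\text{are negligible.} \tag{14}$$

**Step 4: The energy estimate.** If a function $\psi(q)$ has the sign of $\delta q$, then
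$$\int_0^T\psi(q)\,\dot q\,dt\ge-C_*. \tag{15}$$
This applies to $n$, $g$ and $gN_\circ'$. By Lemma 4.1,
$$f^2-\tilde f^2=N_\circ'(2-N_\circ')\,\dot q^2+2g\dot n\ge\tfrac15\dot n^2+2g\dot n .$$
Integrate, and use (14), (15) and $\|f\|^2-\|k*\tilde f\|^2\le2\|f\|\,\|f-k*\tilde f\|$. We obtain
$$\tfrac15\|\dot n\|^2+\big(\|\tilde f\|^2-\|k*\tilde f\|^2\big)\le C\varepsilon\|D\|^2+C_* . \tag{16}$$

Assumption 1 gives
$$\big|\bar t-\hat{\bar F}(i\omega)\big|^2\le C\min(1,\omega^2)\le C\big(1-|\hat k(i\omega)|^2\big).$$
Apply Plancherel's identity to $\tilde f\,1_{[0,T]}$. It shows that $\|\bar t\tilde f-\bar F*\tilde f\|^2$ is at most $C$ times the bracket in (16).

Call a function *small* if its norm is at most $C\sqrt\varepsilon\|D\|+C_*$. By (14) and (16), the function
$$\bar tf+n=(\bar t\tilde f-\bar F*\tilde f)+\bar t\dot n+(n+\bar F*\tilde f)$$
is small.

**Step 5: Conclusion.** By (15) and $gn\ge0$, we have $\int_0^Tfn\ge-C_*$. Expanding $\|\bar tf+n\|^2$ shows that $f$ and $n$ are each small. Expanding $\|\dot q+g\|^2$ then shows the same for $\dot q$ and $g$.

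Lemma 4.1 gives $\min(1,|\delta q|)\le C|n|$. With (7), this yields
$$D\le C\big(|\dot q|+|g|+|n|+|\delta\Psi_1|\big).$$
Hence $\|D\|\le C\sqrt\varepsilon\|D\|+C_*$. Choose $\varepsilon_0$ with $C\sqrt{\varepsilon_0}<1$. Letting $T\to\infty$ gives $D\in L^2[0,\infty)$.

By (13), $\dot u$ and $\dot c$ are square integrable. So $\min(1,|\delta u|+|\delta c|)$ and its derivative lie in $L^2$, which forces $\delta u,\delta c\to0$. It follows that $\delta\rho\to0$ and, by Step 3, that $\delta N\to0$. Finally, (4) gives
$$\delta\xi=k*\delta\xi-\delta N*dk+o(1).$$
The first term tends to 0 as a convolution of two $L^2$ functions. The second tends to 0 by dominated convergence. ∎

## D Proof of Theorem 4.3

Put $D=\sum_iD_i$. Constants may now depend on all the fixed data. The estimates of Steps 1 to 3 that precede the use of the trip equation hold in each region.

Let $w_i$ be proportional to $\beta_iX_i^*$, with sum 1. Flow balance gives $w_j\ge Q_{\min}$, and makes $\tilde Q_{ji}=w_iQ_{ij}/w_j$ a stochastic matrix with entries at least $Q_{\min}^2$.

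Multiply $n_i,g_i,f_i,\tilde f_i$ by $\varepsilon_i/(\varepsilon X_i^*)$, which is bounded above and away from zero. Put $\nu=\sum_iw_in_i$. The trip equation and conservation of the total fleet replace (14) by the statement that
$$f_j-\sum_i\tilde Q_{ji}\,k_{ij}*\tilde f_i\qquad\text{and}\qquad\nu+\sum_{i,j}w_iQ_{ij}\,\bar F_{ij}*\tilde f_i$$
are negligible.

Sum the energy inequalities of Step 4 with weights $w_i$. At frequency $\omega$, the quadratic form that replaces $1-|\hat k|^2$ is
$$\begin{aligned}&\sum_iw_i|\zeta_i|^2-\sum_jw_j\Big|\sum_i\tilde Q_{ji}\hat k_{ij}\zeta_i\Big|^2\\&\quad=\sum_{i,j}w_iQ_{ij}\big(1-|\hat k_{ij}|^2\big)|\zeta_i|^2+\frac12\sum_{j,i,l}w_j\tilde Q_{ji}\tilde Q_{jl}\,\big|\hat k_{ij}\zeta_i-\hat k_{lj}\zeta_l\big|^2 .\end{aligned}$$
The first sum controls each $\min(1,\omega^2)|\zeta_i|^2$. Since $|1-\hat k_{ij}|\le C\min(1,|\omega|)$, the two sums together also control each $|\zeta_i-\zeta_l|^2$.

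Let $\bar t=\sum_{i,j}w_iQ_{ij}\int\bar F_{ij}$. As in Step 4, each $\dot n_l$ and each $\bar t\tilde f_l-\sum_{i,j}w_iQ_{ij}\bar F_{ij}*\tilde f_i$ is small. Hence $r_l=\bar tf_l+\nu$ is small for every $l$.

Multiply $r_l$ by $w_ln_l$, sum over $l$, and integrate. By (15),
$$\bar t\sum_lw_l\int_0^Tg_ln_l+\|\nu\|^2\le\sum_lw_l\|r_l\|\,\|n_l\|+C_* .$$
For $q_l\le q_l^*$, the corresponding point of the curve is below the cap. There $-c_\circ'\ge1/(1+\bar\rho_l^3/3)$, so the negative part of $n_l$ satisfies $(n_l^-)^2\le Cg_ln_l$. The positive parts satisfy $\sum_lw_ln_l^+=\nu+\sum_lw_ln_l^-$. Therefore
$$\sum_ln_l^2\le C\Big(\nu^2+\sum_lg_ln_l\Big).$$
It follows that every $n_l$ is small, and hence so is every $f_l$. The rest of Step 5 applies in each region. ∎
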